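# Local exponential stabilization of nonholonomic systems with Runge–Kutta-discretized kinematics: an exact degree barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler model of a force- and torque-actuated unicycle can be exponentially stabilized by flexible-step model predictive control (MPC). We ask whether exponential stabilizability survives discretization for other nonholonomic systems. It fails already for a car whose wheels are turned at the target: for every step size, the best locally uniform decay of the Euler model is of order $1/t$. We then give the worst-case answer for every Runge–Kutta method, applied to the kinematics with the velocities held over each step. Let $\rho$ be the highest order obtainable by composing the method with itself using real step sizes. Every system with degree of nonholonomy $s\le\rho+1$ remains locally exponentially stabilizable with overshoot of order $\|x(0)\|^{1/s}$, and flexible-step MPC achieves this. For $s>\rho+1$, the local decay $t^{-\rho/(s-\rho-1)}$ is always attainable, and it cannot be improved for some polynomial system of degree $s$. The barrier $\rho+1$ is finite for all explicit methods and infinite for all symmetric ones. It equals $2$ for Euler's method, $4$ for Heun's method, and $6$ for the classical fourth-order method. If it is finite and the number of inputs is fixed, then the loss of exponential stabilizability is generic in all sufficiently high dimensions.

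**Keywords:** Nonholonomic systems, Exponential stabilization, Runge–Kutta methods, Model predictive control.

## 1 Introduction

Predictive controllers for wheeled vehicles are usually built on a model produced by a numerical integrator. Their nominal guarantees are then statements about that model. For a plant with a controllable linearization and a small step size, passing to the model does not affect local exponential stabilizability. A nonholonomic vehicle at rest has no controllable linearization. Its sideways motion is an effect of higher order, which competes with the truncation error of the integrator.

In continuous time, the stabilization of such systems is well understood. Exponential convergence with a nonlinear overshoot bound goes back to [1], [2]. MPC designs based on homogeneous approximation are developed in [3], [4]. The recent work [5] extends them to force-actuated analytic systems of any degree of nonholonomy at regular setpoints. It proves local asymptotic stability with a continuous-time prediction model.

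In discrete time, Kolsi, Ebenbauer, Gharesifard, and Suttner [6] extend the flexible-step MPC of [7] to exponential stabilization. Their theorem applies to any model that has an *exponential generalized discrete-time control Lyapunov function* (EGDCLF). They construct such functions for the Euler model of the dynamic unicycle, for every step size, and they name discretizations of other nonholonomic systems as a further field of application. This raises a prior question. Can the discretized model of a controllable nonholonomic system be exponentially stabilized at all?

We are not aware of an earlier answer. The theory of approximate discrete-time models [8] transfers stability from a model to the plant, in a practical sense and for small steps. Elliott [9] shows that Euler discretization can create controllability in bilinear systems. It is also known that forward motion in discrete time generates only a semigroup, so that Lie-algebraic rank conditions require care [10]. These results do not determine which decay rates a given integrator leaves attainable.

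*Main contributions.* We show that the unicycle lies exactly at the limit of Euler's method. All systems whose degree of nonholonomy is at most two have locally exponentially stabilizable Euler models. A car with turned wheels, which has degree three, does not, and its Euler model has no EGDCLF. We determine the corresponding limit for every Runge–Kutta discretization of the kinematics with held velocities. We also find the sharp worst-case algebraic rate for every degree beyond the limit, and we show that failure is generic in high dimensions whenever the limit is finite. All positive results are local.

The proofs use classical tools: tree expansions, modified vector fields, and composition methods [11]–[13], the ball–box estimate [14], and Hardy's inequality [15]. The idea that a signed drift can dominate the available brackets comes from the theory of small-time local controllability; see [16]. Here the drift is produced by the integrator. Our semigroup argument is in the spirit of [17].

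Section 2 fixes the notation. Section 3 states the problem and treats the car. The general results are in Section 4, and their consequences for flexible-step MPC are in Section 5. The longer proofs are collected in the appendices.

## 2 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\|\cdot\|$ for the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and smooth means $C^\infty$. The time-one flow of a vector field $f$ is $\exp(f)$, and $[f,g]=Dg\,f-Df\,g$. The letter $C$ denotes positive constants that may change from line to line.

A Runge–Kutta method has real coefficients $a_{ij},b_i$ with $\sum_ib_i=1$. Its step of size $\tau\in\mathbb R$ is
$$
\Phi^f_\tau(z)=z+\tau\sum_i b_if(Z_i),\qquad Z_i=z+\tau\sum_j a_{ij}f(Z_j).
$$
For implicit methods, we use the local solution of the stage equations that exists when $\tau f$ is small. The method is *symmetric* if $\Phi^f_{-\tau}\circ\Phi^f_\tau=\mathrm{id}$ for all $f$ and small $\tau$. Its *stability function* $R$ is defined by $\Phi^f_\tau(z)=R(\tau)z$ for $f(z)=z$.

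## 3 Problem statement and challenges

Consider the force-actuated system
$$
\dot z=G(z)v=\sum_{i=1}^m v_i\,g_i(z),\qquad \dot v=A(x)+B(x)u \tag{1}
$$
with state $x=(z,v)\in\mathbb R^n\times\mathbb R^m$ and input $u\in\mathbb R^m$. The maps $G,A,B$ are smooth, $A(0)=0$, and $B(x)$ is invertible. The target is the origin. The *degree* of (1) is the smallest $s$ for which the Lie brackets of $g_1,\dots,g_m$ of length at most $s$ span $\mathbb R^n$ at $z=0$. The unicycle has degree two.

We use the following form of the ball–box estimate [14, Ch. 2]. If the degree is $s$, then there are $J$ and $C$ such that every $z$ near $0$ satisfies
$$
\exp(\tau_Jg_{i_J})\circ\dots\circ\exp(\tau_1g_{i_1})(z)=0,\qquad |\tau_j|\le C\|z\|^{1/s}, \tag{2}
$$
for suitable indices $i_j$ and times $\tau_j$. By braking and then following these arcs, the plant (1) reaches the origin in a fixed time with $\|x\|\le C\|x(0)\|^{1/s}$ throughout.

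Given a Runge–Kutta method and a step size $h>0$, we study the model
$$
\begin{aligned}
z(t+1)&=\Phi_h^{G(\cdot)v(t)}(z(t)),\\
v(t+1)&=v(t)+h\big(A(x(t))+B(x(t))u(t)\big).
\end{aligned}\tag{3}
$$
For Euler's method, (3) is the Euler discretization of the whole system (1), as in [6]. For other methods, it is the usual discretization of the kinematics under a zero-order hold on the velocities. Since $B$ is invertible, the velocities $v(1),v(2),\dots$ can be assigned freely.

**Definition 1.** A bound $\beta(r,t)$ is *attainable* for (3) if, for every $x(0)$ in some neighborhood of the origin, there is an input with
$$
\|x(t)\|\le\beta(\|x(0)\|,t)\qquad\text{for all }t\in\mathbb N .
$$
The model is *exponentially stabilizable* if $\lambda\gamma(r)\mathrm e^{-\mu t}$ is attainable for some $\lambda,\mu>0$ and some $\gamma\in\mathcal K_\infty$.

This is a local, open-loop version of the $\gamma$-exponential stability in [6], with $\gamma$ left free. If it fails, then no controller of any kind achieves $\gamma$-exponential stability.

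To see that it can fail, consider a car with configuration $z=(\mathrm x,\mathrm y,\theta,\phi)$ and kinematics
$$
\dot{\mathrm x}=v_1\cos\theta,\qquad \dot{\mathrm y}=v_1\sin\theta,\qquad \dot\theta=v_1\kappa(\phi),\qquad\dot\phi=v_2 . \tag{4}
$$
The curvature $\kappa\colon\mathbb R\to\mathbb R$ is smooth with $\kappa_0:=\kappa(0)>0$ and $\kappa'(0)\ne0$. For instance, $\kappa(\phi)=\tan(\phi_0+\phi)$ near $\phi=0$, where $\phi_0\in(0,\pi/2)$ is the steering angle at the target. At the origin, $[g_2,g_1]$ spans the $\theta$-direction and $[[g_2,g_1],g_1]$ spans the $\mathrm y$-direction. Hence the degree is three.

**Proposition 1.** *There is $\delta>0$, depending only on $\kappa$, with the following property. For all $h,\varepsilon>0$, every solution of the Euler model of (4) with $z(0)=(0,-\varepsilon,0,0)$ satisfies*
$$
\|z(t)\|>\frac{\delta}{1+t}\qquad\text{for some }t\in\mathbb N .
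$$

The proof is given in Appendix A.

The constant $\delta$ does not depend on $\varepsilon$, so the model is not exponentially stabilizable. Moreover, a maneuver that parks the car in $N$ steps must leave the ball of radius $\delta/N$, however small the initial offset is.

The reason is geometric. An Euler step of signed length $w$ follows the tangent of the turning circle. It therefore moves the car outward by about $\kappa_0w^2/2$, in forward and in reverse gear alike. A parking maneuver of size $a$ gains only $O(a^3)$ inward. Spread over $N$ steps, it loses at least a multiple of $a^2/N$, so small maneuvers must be slow.

## 4 Attainable decay rates for general Runge–Kutta methods

The error of Euler's method cannot be cancelled by taking further Euler steps. The next definition measures how far such cancellation is possible for a given method.

**Definition 2.** The *composition order* $\rho\in\{1,2,\dots,\infty\}$ of a Runge–Kutta method is the supremum of all integers $q$ for which there are real numbers $c_1,\dots,c_K$ such that, for every smooth vector field $f$,
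$$
\Phi^f_{c_K\tau}\circ\dots\circ\Phi^f_{c_1\tau}=\exp(\tau f)+O(\tau^{q+1}) \tag{5}
$$
locally uniformly as $\tau\to0$.

Negative $c_i$ are allowed, because the vehicle can reverse. The inverse maps $(\Phi^f_\tau)^{-1}$ are not allowed as factors, because the model cannot execute them directly. Clearly $\rho$ is at least the classical order. An exact algebraic formula for $\rho$ is given in Lemma 2 of Appendix B. It has the following consequences.

**Proposition 2.**

1. *The composition order is odd or infinite. If the classical order is odd, then it equals $\rho$.*
2. *If $R(\tau)R(-\tau)=1+c\tau^j+O(\tau^{j+1})$ with $c\ne0$, then $\rho\le j-1$. In particular, $\rho\le 2k-1$ for every explicit method with $k$ stages.*
3. *Symmetric methods have $\rho=\infty$.*

The proof is given in Appendix B. Item 3 is classical [13] and is listed for completeness. We can now state the main result.

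**Theorem 1.** *Fix a Runge–Kutta method with composition order $\rho$ and an integer $s\ge1$. If $s>\rho+1$, set*
$$
p:=\frac{\rho}{s-\rho-1}.
$$

*(a) Let $s\le\rho+1$. For every system (1) of degree $s$ and every $h>0$, the bound $\lambda r^{1/s}\mathrm e^{-\mu t}$ is attainable for (3) with some $\lambda,\mu>0$.*

*(b) Let $s>\rho+1$. For every system (1) of degree $s$ and every $h>0$, the bound $\lambda\min\{r^{1/s},(1+t)^{-p}\}$ is attainable for (3) with some $\lambda>0$.*

*(c) Let $s>\rho+1$. There is a polynomial map $G$ with everywhere independent columns such that (1) has degree $s$ and the following holds for all $A$, $B$, and $h>0$. There are $\delta>0$ and initial states arbitrarily close to the origin from which no solution of (3) satisfies*
$$
\|x(t)\|\le\delta(1+t)^{-p}\qquad\text{for all }t\in\mathbb N. \tag{6}
$$

*Consequently, the models of all systems of degree $s$ are exponentially stabilizable if and only if $s\le\rho+1$.*

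The proof is given in Appendix C.

Parts (b) and (c) match up to a constant. Indeed, in the situation of (c), every attainable $\beta\in\mathcal{KL}$ satisfies
$$
\limsup_{t\to\infty}t^p\beta(r,t)\ge\delta\qquad\text{for every }r>0.
$$
Otherwise $\beta(r,t)\le\delta(1+t)^{-p}$ would hold for some $r$ and all large $t$, and then for all $t$ after decreasing $r$. In the same way, Proposition 1 and part (b) show that $1/t$ is the exact rate for the Euler model of the car.

For explicit two-stage methods of order two, $R(\tau)R(-\tau)=1+\tau^4/4$. For the classical fourth-order method, $R(\tau)R(-\tau)=1+\tau^6/72+\tau^8/576$. Proposition 2 therefore gives the following values.

| Method | $\rho$ | Always exponential for | Worst-case decay for larger $s$ |
|---|---|---|---|
| Explicit or implicit Euler | 1 | $s\le2$ | $t^{-1/(s-2)}$ |
| Heun, explicit midpoint | 3 | $s\le4$ | $t^{-3/(s-4)}$ |
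| Any method of order three | 3 | $s\le4$ | $t^{-3/(s-4)}$ |
| Classical fourth-order method | 5 | $s\le6$ | $t^{-5/(s-6)}$ |
| Implicit midpoint, trapezoidal rule | $\infty$ | all $s$ | – |

Thus accuracy alone does not decide the question. The implicit midpoint rule has order two and no barrier, while every explicit method has one.

**Remark 1.** For $s\ge2$, the exponent $1/s$ in (a) is optimal in the worst case. The kinematics $\dot z_1=v_1$, $\dot z_2=v_2$, $\dot z_3=z_1^{s-2}z_2v_1$ have degree $s$, and every method gives $|z_3(t+1)-z_3(t)|\le C\|x(t)\|^s$. Starting at rest from $(0,0,\varepsilon)$ and summing over $t$ yields $\varepsilon\le C\gamma(\varepsilon)^s$. This adapts the argument of [6, Prop. 1].

The systems in (c) are built for the purpose of the proof, but the loss of exponential stabilizability is not exceptional. Consider rooted trees whose vertices carry colors from $\{1,\dots,m\}$. Write $\mathfrak t=[\mathfrak t_1,\dots,\mathfrak t_k]_i$ for the tree with root color $i$ and subtrees $\mathfrak t_1,\dots,\mathfrak t_k$, where $k\ge0$. Its *elementary differential* is defined recursively by
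$$
\mathfrak t^G=D^kg_i\,(\mathfrak t_1^G,\dots,\mathfrak t_k^G).
$$

**Theorem 2.** *Let $\rho<\infty$, and let $n_0$ be the number of colored trees with at most $\rho+1$ vertices. If the corresponding $n_0$ vectors $\mathfrak t^G(0)$ are linearly independent, then (3) is not exponentially stabilizable for any $h>0$. For $n\ge n_0$, this holds for all $G$ whose Taylor polynomial of order $\rho$ at the origin lies outside a proper algebraic set.*

The proof is given in Appendix D.

For Euler's method, the vectors in question are $g_i(0)$ and $Dg_i(0)g_j(0)$, so $n_0=m+m^2$. Hence a generic system with two inputs and at least six configuration variables has an Euler model that is not exponentially stabilizable.

## 5 Consequences for flexible-step MPC

We recall the scheme of [6]. At the current state $x_0$, it minimizes a cost over predicted trajectories $x_1,\dots,x_N$ subject to
$$
\sum_{i=1}^N\sigma_i(x_0)V(x_i)\le(1-\alpha)V(x_0). \tag{7}
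$$
Here $\alpha\in(0,1)$, and the positive weights $\sigma_i(x_0)$ have sum at least one. The scheme selects an index $\ell$ with $V(x_\ell)\le(1-\alpha)V(x_0)$, applies the first $\ell$ inputs, and repeats. As in [6], we assume that a feasible problem has a minimizer.

An EGDCLF of order $N$ is a choice of $V,\alpha,\sigma_1,\dots,\sigma_N$ that makes (7) feasible everywhere and satisfies the comparison conditions of [6, Def. 2]. We need only the conclusion of [6, Thm. 1]: with an EGDCLF, the closed loop satisfies $\|x(t)\|\le\lambda\gamma(\|x(0)\|)\mathrm e^{-\mu t}$ for some $\lambda,\mu>0$ and $\gamma\in\mathcal K_\infty$.

**Corollary 1.**

*(a) Let (1) have degree $s\le\rho+1$, and let $h>0$ and $\alpha\in(0,1)$. Choose $V=\|\cdot\|$, $\sigma_N=1$, and, for $i<N$,*
$$
\sigma_i(x)=c\|x\|^{1-1/s}\quad(x\neq0),\qquad\sigma_i(0)=1.
$$
*There are $N$ and $c,\lambda,\mu,r_0>0$ such that, for every cost and $\|x(0)\|<r_0$, the scheme for (3) is feasible in every iteration and*
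$$
\|x(t)\|\le\lambda\|x(0)\|^{1/s}\mathrm e^{-\mu t}.
$$

*(b) The models in Proposition 1 and Theorem 1(c) have no EGDCLF of any order, for any $h>0$. The same holds under the hypothesis of Theorem 2 whenever the model is globally defined.*

*Proof.* (a) Apply Lemma 3 of Appendix C with $q=\max\{s-1,1\}$ and large $M$. It gives $N$ and $C_0$ such that every small $x_0$ admits a trajectory with $\|x_i\|\le C_0\|x_0\|^{1/s}$ and $\|x_N\|\le\frac{1-\alpha}2\|x_0\|$. With $c=(1-\alpha)/(2NC_0)$, this trajectory satisfies (7).

Conversely, every trajectory satisfying (7) obeys $\|x_i\|\le c^{-1}\|x_0\|^{1/s}$ for $i<N$ and $\|x_N\|\le\|x_0\|$. Each iteration takes at most $N$ steps and reduces the norm by the factor $1-\alpha$. This proves recursive feasibility and the estimate.

(b) With zero costs, an EGDCLF would make the model exponentially stabilizable by [6, Thm. 1]. ∎

For $s=2$, the weights in (a) scale like those that [6] introduces for the unicycle. For the Euler model of the car, no choice of horizon, function, or weights gives exponential stability. Replacing the Euler update of the configuration by the explicit midpoint rule restores it locally.

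## 6 Conclusions and outlook

For the models (3), one number attached to the integrator determines both the degrees of nonholonomy for which local exponential stabilizability is always preserved and the worst-case decay beyond them. The step size affects only the constants. These are statements about exact convergence of the model, and they are compatible with practical stability of the sampled plant for small steps.

Our results do not cover higher-order methods applied jointly to $(z,v)$, where the velocity varies between the stages. It also remains open whether Theorem 1(c) can always be realized with two inputs. Our construction uses two inputs when $\rho=1$ and more when $\rho$ is larger.

## Appendix A. Proof of Proposition 1

For a real sequence $w$, set $L(t)=\sum_{i=0}^t|w(i)|$. For $\nu>1$ and every $T$, Hardy's inequality [15, Thm. 326] states that
$$
\sum_{t<T}\Big(\frac{L(t)}{1+t}\Big)^\nu\le\Big(\frac\nu{\nu-1}\Big)^\nu\sum_{t<T}|w(t)|^\nu .
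$$
Since $(\nu/(\nu-1))^{\nu-1}<3$, Hölder's inequality gives
$$
\sum_{t<T}|w(t)|\Big(\frac{L(t)}{1+t}\Big)^{\nu-1}\le3\sum_{t<T}|w(t)|^\nu. \tag{A.1}
$$

Now put $w=hv_1$ and
$$
\Psi(z)=\mathrm x\theta-\mathrm y-\tfrac{\kappa_0}2\mathrm x^2 .
$$
One Euler step adds $(w\cos\theta,\,w\sin\theta,\,w\kappa(\phi))$ to $(\mathrm x,\mathrm y,\theta)$. It therefore changes $\Psi$ by exactly
$$
w^2\big(\kappa(\phi)\cos\theta-\tfrac{\kappa_0}2\cos^2\theta\big)+w\big(\mathrm x\,(\kappa(\phi)-\kappa_0\cos\theta)+\theta\cos\theta-\sin\theta\big). \tag{A.2}
$$

Suppose that $\|z(t)\|\le\delta/(1+t)$ for all $t$, with $\delta\le1$. The constants below depend only on $\kappa$. For small $\delta$, the coefficient of $w^2$ in (A.2) is at least $\kappa_0/4$. The coefficient of $w$ is bounded in modulus by $C\|z\|(|\mathrm x|+|\theta|)$. Since $\mathrm x(0)=\theta(0)=0$, we have $|\mathrm x(t)|+|\theta(t)|\le CL(t)$. Summing (A.2) and using (A.1) with $\nu=2$, we obtain
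$$
\Psi(z(T))\ge\varepsilon+\big(\tfrac{\kappa_0}4-C\delta\big)\sum_{t<T}w(t)^2 .
$$
For small $\delta$, this gives $\Psi(z(T))\ge\varepsilon$ for all $T$, which contradicts $z(T)\to0$. ∎

## Appendix B. The composition order

### B.1 Trees and modified vector fields

Let $\mathfrak g=\bigoplus_{j\ge1}\mathfrak g_j$, where $\mathfrak g_j$ has as basis the uncolored rooted trees $\mathfrak t$ with $|\mathfrak t|=j$ vertices. A smooth vector field $f$ defines a linear map $Y\mapsto Y^f$ from $\mathfrak g$ to vector fields by
$$
\bullet^f=f,\qquad[\mathfrak t_1,\dots,\mathfrak t_k]^f=D^kf(\mathfrak t_1^f,\dots,\mathfrak t_k^f).
$$
For $c\in\mathbb R$, let $\Delta_c$ act on $\mathfrak g_j$ as multiplication by $c^j$. We use three standard facts [12, Ch. III and Secs. IX.1, IX.2, IX.9].

**(F1)** Grafting of trees makes $\mathfrak g$ a graded Lie algebra with $[Y,Z]^f=[Y^f,Z^f]$ for all $f$.

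**(F2)** There are $X_j\in\mathfrak g_j$, depending only on the method, with $X_1=\bullet$ and
$$
\Phi_\tau^f=\exp\big((\tau X_1+\dots+\tau^qX_q)^f\big)+O(\tau^{q+1})
$$
for all $f$ and $q$. The method has classical order $k$ exactly when $X_j=0$ for $2\le j\le k$ and $X_{k+1}\ne0$. For a symmetric method, $X_j=0$ for all even $j$.

**(F3)** Let $Y*Z=Y+Z+\frac12[Y,Z]+\cdots$ be the Baker–Campbell–Hausdorff product, truncated after degree $q$. Then
$$
\exp((\Delta_\tau Z)^f)\circ\exp((\Delta_\tau Y)^f)=\exp\big((\Delta_\tau(Y*Z))^f\big)+O(\tau^{q+1}).
$$

Let $\mathfrak l=\bigoplus_j\mathfrak l_j$ be the subalgebra generated by all $X_j$. Then
$$
\mathfrak l_j=\mathbb RX_j+W_j,\qquad W_j:=\sum_{0<i<j}[\mathfrak l_i,\mathfrak l_{j-i}].
$$
Define
$$
\nu:=\min\{j\text{ even}:X_j\notin W_j\},
$$
with $\nu=\infty$ if there is no such $j$.

### B.2 A first integral with one-sided numerical drift

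Let $\nu<\infty$. We use the classical tree system, by which the independence of elementary differentials is proved [11]. Its space $\mathbb R^d$ has one coordinate $y_{\mathfrak t}$ for each tree with $|\mathfrak t|\le\nu$, and its vector field $F$ is
$$
F_\bullet=1,\qquad F_{[\mathfrak t_1,\dots,\mathfrak t_k]}(y)=y_{\mathfrak t_1}\cdots y_{\mathfrak t_k}.
$$
Different components of $F$ are different monomials. Induction on $|\mathfrak t|$ therefore gives
$$
\mathfrak t^F(0)=\omega_{\mathfrak t}e_{\mathfrak t}\qquad(|\mathfrak t|\le\nu), \tag{B.1}
$$
where $\omega_{\mathfrak t}>0$ and $e_{\mathfrak t}$ is the coordinate vector.

**Lemma 1.** *There is a smooth function $\Psi$ near $0\in\mathbb R^d$ with $\Psi(0)=0$, $D\Psi(0)\ne0$, and $D\Psi\,F\equiv0$, such that*
$$
\Psi(\Phi^F_\tau(y))=\Psi(y)+\tau^\nu \tag{B.2}
$$
*for all small $y$ and $\tau$.*

*Proof.* Give $y_{\mathfrak t}$ the weight $|\mathfrak t|$ and $\tau$ the weight one. For $Y\in\mathfrak g_j$, induction shows that the $\mathfrak t$-component of $Y^F$ is a homogeneous polynomial of weight $|\mathfrak t|-j$. In particular, $Y^F=0$ for $j>\nu$.

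Put $X=X_1+\dots+X_\nu$. Both the stage equations for $F$ and the differential equation of $(\Delta_\tau X)^F$ can be solved coordinate by coordinate, in order of increasing weight. Hence the $\mathfrak t$-components of $\Phi_\tau^F(y)$ and of $\exp((\Delta_\tau X)^F)(y)$ are homogeneous polynomials of weight $|\mathfrak t|\le\nu$ in $(\tau,y)$. By (F2), they agree up to order $\nu$ in $\tau$. Thus
$$
\Phi^F_\tau=\exp((\Delta_\tau X)^F) \tag{B.3}
$$
holds exactly.

Since $X_\nu\notin W_\nu$, there is a linear functional $\chi$ on $\mathfrak l$ with $\chi(X_\nu)=1$ that vanishes on $W_\nu$ and on every $\mathfrak l_j$ with $j\ne\nu$. It vanishes on all brackets.

The fields $Y^F$ with $Y\in\mathfrak l_1\oplus\dots\oplus\mathfrak l_\nu$ form a Lie algebra, and $Y\mapsto Y^F(0)$ is injective on this space by (B.1). They therefore span an involutive distribution of constant rank near $0$. On its leaves, consider the one-form that takes the constant value $\chi(Y)$ on $Y^F$. This form is closed, because $\chi$ vanishes on brackets. In a Frobenius chart, integrate it along the leaves, starting from a transversal through $0$. The result is a smooth function $\Psi$ with
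$$
\Psi(0)=0,\qquad D\Psi\,Y^F\equiv\chi(Y).
$$
Now $\chi(X_1)=0$, $\chi(X_\nu)=1$, and $\chi(\Delta_\tau X)=\tau^\nu$. Together with (B.3), these identities give all the claims. ∎

### B.3 An algebraic formula for $\rho$

**Lemma 2.** *The composition order is $\rho=\nu-1$.*

*Proof. Upper bound.* Let $\nu<\infty$, and suppose that (5) holds with $q\ge\nu$. Apply it to $F$ at the point $0$ and evaluate $\Psi$. Lemma 1 gives $\tau^\nu\sum_ic_i^\nu=O(\tau^{\nu+1})$. Since $\nu$ is even, all $c_i$ vanish. This contradicts (5), because $F(0)\neq0$.

*Lower bound.* Let $\mathcal N_j$ be the quotient of $\mathfrak l$ by all degrees above $j$. It is a group under $*$. Let $X\in\mathcal N_j$ be the class of $X_1+\dots+X_j$, and let $S_j$ be the set of all finite products
$$
\Delta_{c_1}X*\dots*\Delta_{c_K}X,\qquad c_i\in\mathbb R.
$$
This is a semigroup that contains $0$, is invariant under every $\Delta_c$, and projects onto $S_{j-1}$. We prove by induction that $S_j=\mathcal N_j$ for all $j<\nu$. Then $X_1\in S_j$, and (F2) and (F3) yield (5) with $q=j$.

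The case $j=0$ is trivial. Let $1\le j<\nu$ and $S_{j-1}=\mathcal N_{j-1}$. The space $\mathfrak l_j$ is central in $\mathcal N_j$, and it suffices to show that $\Gamma:=S_j\cap\mathfrak l_j$ equals $\mathfrak l_j$. The set $\Gamma$ is closed under addition and under multiplication by $c^j$ for all real $c$. So it is a convex cone, and it is a linear subspace if $j$ is odd. Suppose that $\Gamma\ne\mathfrak l_j$. Then some linear functional $\chi\ne0$ on $\mathfrak l_j$ is nonnegative on $\Gamma$.

Let $Y,Z\in\mathfrak l$ be homogeneous with degrees adding up to $j$. By the induction hypothesis, $S_j$ contains four elements that equal $Y$, $Z$, $-Y$, $-Z$ modulo $\mathfrak l_j$. The product of their $k$th powers is
$$
k^2[Y,Z]+kU\in\Gamma,
$$
where $U\in\mathfrak l_j$ does not depend on $k$. Letting $k\to\infty$ gives $\chi([Y,Z])\ge0$. Replacing $Y$ by $-Y$ shows that $\chi$ vanishes on $W_j$. Hence $\chi(X_j)\ne0$ and $X_j\notin W_j$. Since $j<\nu$, the index $j$ is odd. Therefore $\Gamma$ is a subspace, and $\chi$ vanishes on $\Gamma$.

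Extend $\chi$ by zero to the lower degrees. It vanishes on brackets, so it is a group homomorphism $\mathcal N_j\to\mathbb R$. Two elements of $S_j$ with the same projection to $\mathcal N_{j-1}$ have the same value of $\chi$. Indeed, multiplying both by an element of $S_j$ with the inverse projection puts both in $\Gamma$. Thus $\chi|_{S_j}$ induces a homomorphism $\bar\chi\colon\mathcal N_{j-1}\to\mathbb R$, and $\bar\chi\circ\Delta_2=2^j\bar\chi$.

If $Y$ is homogeneous of degree $i<j$, then $\Delta_2Y$ is the $2^i$th power of $Y$. Hence $2^j\bar\chi(Y)=2^i\bar\chi(Y)$, and so $\bar\chi(Y)=0$. Such elements generate $\mathcal N_{j-1}$, and therefore $\chi$ vanishes on $S_j$. This contradicts $\chi(X)=\chi(X_j)\ne0$. ∎

### B.4 Proof of Proposition 2

By Lemma 2, $\rho$ is odd or infinite. If the classical order $k$ is odd, then $\mathfrak l_j=0$ for $2\le j\le k$, and $W_{k+1}=0$. Since $X_{k+1}\ne0$, we get $\nu=k+1$.

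For $f(z)=z$ on $\mathbb R$, every $Y^f$ is a multiple of $f$. So $Y^f=0$ for every $Y\in W_i$ and every $i$. Write $X_i^f=\lambda_if$. By (F2), as formal series,
$$
\log\big(R(\tau)R(-\tau)\big)=2\sum_{i\text{ even}}\lambda_i\tau^i .
$$
Under the hypothesis of item 2, the index $j$ is even and $\lambda_j\ne0$. Hence $X_j\notin W_j$ and $\nu\le j$. For an explicit method with $k$ stages, $R$ is a nonconstant polynomial of degree at most $k$. Then $R(\tau)R(-\tau)-1$ is a nonzero polynomial of degree at most $2k$, so $\nu\le2k$.

For a symmetric method, $X_j=0$ for all even $j$, so $\nu=\infty$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Steering the model toward the origin

**Lemma 3.** *Let (1) have degree $s$, let $h>0$, and let $q$ be an integer with $1\le q\le\rho$. There are $C_0>0$, $\varepsilon_0\in(0,1)$, and an integer $K_0\geq 1$ with the following property. For every integer $M\ge1$ and $\|x(0)\|\le\varepsilon\le\varepsilon_0$, some solution of (3) over $N=1+K_0M$ steps satisfies*
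$$
\max_{t\le N}\|x(t)\|\le C_0\varepsilon^{1/s},\qquad\|x(N)\|\le C_0\varepsilon^{(q+1)/s}M^{-q}.
$$

*Proof.* The first step uses the given velocity $v(0)$ and yields $\|z(1)\|\le C\varepsilon$. Take the arcs (2) for $z(1)$, and take $c_1,\dots,c_K$ as in (5). The velocity $v=(\tau/h)e_i$ produces the configuration step $\Phi_\tau^{g_i}$. We may therefore replace each arc $\exp(\tau_jg_{i_j})$ by $M$ repetitions of the block
$$
\Phi^{g_{i_j}}_{c_K\tau_j/M}\circ\dots\circ\Phi^{g_{i_j}}_{c_1\tau_j/M}.
$$
This prescribes $v(1),\dots,v(N-1)$, with $K_0=JK$. Set $v(N)=0$.

The absolute values of all these step sizes add up to at most $C\varepsilon^{1/s}$, uniformly in $M$. This gives the first bound. By (5), each of the $JM$ blocks differs from the corresponding exact flow by at most $C(\varepsilon^{1/s}/M)^{q+1}$. Transport these errors to the endpoint along the remaining exact flows, whose Lipschitz constants are uniformly bounded. Their sum gives the second bound. ∎

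### C.2 Parts (a) and (b)

Let $x(0)\ne0$ be small, and put $\varepsilon_k=2^{-k}\|x(0)\|$. We apply Lemma 3 repeatedly. In stage $k$ we use $\varepsilon=\varepsilon_k$ and choose $M=M_k$ so that the final norm is at most $\varepsilon_{k+1}$. During this stage,
$$
\|x(t)\|\le C_0\varepsilon_k^{1/s}. \tag{C.1}
$$

If $s\le\rho+1$, take $q=\max\{s-1,1\}$. Then $(q+1)/s\ge1$, so any constant $M_k\ge(2C_0)^{1/q}$ works. All stages have the same length, and (C.1) proves (a).

If $s>\rho+1$, take $q=\rho$ and
$$
M_k=\big\lceil(2C_0)^{1/\rho}\,\varepsilon_k^{-1/(sp)}\big\rceil .
$$
This choice works because $(\rho+1)/s+\rho/(sp)=1$. Summing a geometric series shows that every time $t$ in stage $k$ satisfies $1+t\le C\varepsilon_k^{-1/(sp)}$. Hence $\varepsilon_k^{1/s}\le C(1+t)^{-p}$. Together with (C.1) and $\varepsilon_k\le\|x(0)\|$, this proves (b).

### C.3 Part (c)

Here $\nu=\rho+1$ is finite and $s\ge\nu+1$. Take $F$ and $\Psi$ from Appendix B.2. Number the coordinates of $\mathbb R^d$ so that $\xi:=y_\bullet$ comes first, and let $H=\operatorname{span}\{e_2,\dots,e_d\}$. For $z=(y,\phi)\in\mathbb R^d\times H$ and $v\in\mathbb R^d$, define $G$ by
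$$
\dot y=v_1\big(F(y)+\xi^{s-2}\phi\big),\qquad\dot\phi=\sum_{i=2}^dv_ie_i. \tag{C.2}
$$
Since $\dot\xi=v_1$, the columns of $G$ are everywhere independent. The stage equations are triangular, so the model is globally defined.

*The degree is $s$.* Let $I_j$ be the space of polynomial vector fields with values in $H\times\{0\}$ that are divisible by $\xi^j$. Up to sign, the only nonzero brackets of length two are
$$
[g_i,g_1]=\xi^{s-2}(e_i,0)\in I_{s-2},\qquad i\ge2.
$$
Bracketing with $g_i$, $i\ge2$, preserves $I_j$. For $Z\in I_0$ and $j\geq1$, we have
$$
[g_1,\xi^jZ]=j\xi^{j-1}Z+\xi^j[g_1,Z]\in I_{j-1}.
$$
Thus all brackets of lengths $2,\dots,s-1$ vanish at the origin, whereas
$$
\operatorname{ad}_{g_1}^{s-2}[g_i,g_1](0)=(s-2)!\,(e_i,0).
$$
These vectors complete $g_1(0),\dots,g_d(0)$ to a basis. Since $d\ge2$, the degree is exactly $s$.

*One step.* Put $w=hv_1$. Then $\xi(t+1)=\xi(t)+w(t)$. The stage values of $\xi$ are $O(|\xi|+|w|)$, and those of $\phi$ are $O(\|x\|)$. Hence the equations for the step of $y$ are those of $\Phi_w^F$, with each evaluation of $F$ perturbed by $O(\|x\|(|\xi|+|w|)^{s-2})$. For small $x$, subtract the two sets of equations and use a local Lipschitz bound for $F$. This gives
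$$
\big\|y(t+1)-\Phi^F_{w(t)}(y(t))\big\|\le C\,|w(t)|\,\|x(t)\|\,\big(|\xi(t)|+|w(t)|\big)^{s-2}. \tag{C.3}
$$

*The obstruction.* We have $D\Psi(0)\ne0$ and $D\Psi(0)e_1=D\Psi(0)F(0)=0$. So there are initial states arbitrarily close to the origin with
$$
\xi(0)=0,\qquad\Psi(y(0))>0 .
$$
Suppose that a solution from such a state satisfies (6), with $\delta$ so small that (B.2) and (C.3) apply. With $L(t)$ as in Appendix A,
$$
|\xi(t)|+|w(t)|\le\min\{L(t),\,C\|x(t)\|\}.
$$
In (C.3), use the first of these bounds for $\nu-1$ of the $s-2$ factors, and the second for the others. Since $\nu$ is even, (B.2) yields
$$
\Psi(y(t+1))-\Psi(y(t))\ge|w(t)|^\nu-C\|x(t)\|^{s-\nu}\,|w(t)|\,L(t)^{\nu-1}.
$$
Because $p(s-\nu)=\nu-1$, inequality (6) gives $\|x(t)\|^{s-\nu}\le\delta^{s-\nu}(1+t)^{-(\nu-1)}$. Summing over $t$ and applying (A.1), we obtain
$$
\Psi(y(T))\ge\Psi(y(0))+\big(1-3C\delta^{s-\nu}\big)\sum_{t<T}|w(t)|^\nu .
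$$
The constant $C$ is independent of the solution and of $\delta$. Choose $\delta$ with $3C\delta^{s-\nu}\le1$. Then $\Psi(y(T))\ge\Psi(y(0))>0$ for all $T$, which contradicts $y(T)\to0$. This proves (c).

Finally, an attainable bound $\lambda\gamma(r)\mathrm e^{-\mu t}$ would imply (6) for all sufficiently small initial states. So the model of (C.2) is not exponentially stabilizable, and the last assertion of the theorem follows. ∎

## Appendix D. Proof of Theorem 2

Let $\nu=\rho+1$. Consider a solution near the origin with $z(0)=z_0$. Put $w(t)=hv(t)\in\mathbb R^m$, and assume that $L:=\sum_{t\ge0}\|w(t)\|$ is small.

*An expansion that is uniform in time.* Replace every $w(t)$ by $\zeta w(t)$ with $\zeta\in[0,1]$. Collect the stage values and endpoints of the first $T$ steps in a tuple $Z$. It solves
$$
Z=(z_0,\dots,z_0)+\zeta\mathcal A(Z).
$$
Each entry of $\mathcal A(Z)$ is a linear combination of terms $G(Z_j)w(t)$, with bounded coefficients and boundedly many terms for each $t$. In the maximum norm over the entries, $\mathcal A$ and its derivatives up to order $\nu+1$ are thus bounded by $CL$ on a fixed ball, with $C$ independent of $T$.

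For small $L$, the equation is a contraction. Differentiating it $j$ times gives, by induction, $\|\partial_\zeta^jZ\|\le CL^j$ for $1\le j\le\nu+1$. The Taylor coefficients at $\zeta=0$ are linear combinations of colored elementary differentials [18]. Hence
$$
z(T)=z_0+\sum_{|\mathfrak t|\le\nu}a_{\mathfrak t}\,\mathfrak t^G(z_0)+O(L^{\nu+1}), \tag{D.1}
$$
uniformly in $T$. The vector $a=(a_{\mathfrak t})\in\mathbb R^{n_0}$ depends on the method and on $w(0),\dots,w(T-1)$, but not on $G$ or $z_0$.

*A constraint on the coefficients.* Fix a color $i$. Apply the same expansion to the system with $g_i=F$, with $g_j=0$ for $j\ne i$, and with initial point $0$. Its endpoint is
$$
y^{(i)}=\Phi^F_{w_i(T-1)}\circ\dots\circ\Phi^F_{w_i(0)}(0).
$$
By the homogeneity noted in the proof of Lemma 1, the scaled endpoint is a polynomial of degree at most $\nu$ in $\zeta$. So there is no remainder, and only trees colored entirely by $i$ contribute.

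For an uncolored tree $\mathfrak t$, let $(\mathfrak t,i)$ denote its copy in color $i$. Then (B.1) gives $y^{(i)}_{\mathfrak t}=\omega_{\mathfrak t}a_{(\mathfrak t,i)}$. By (B.2),
$$
Q(a):=\sum_{i=1}^m\Psi\big((\omega_{\mathfrak t}a_{(\mathfrak t,i)})_{\mathfrak t}\big)=\sum_{t<T}\sum_{i=1}^mw_i(t)^\nu. \tag{D.2}
$$
The function $Q$ is smooth near $0\in\mathbb R^{n_0}$, with $Q(0)=0$ and $DQ(0)\ne0$.

By hypothesis, the matrix with columns $\mathfrak t^G(z)$ has a smooth left inverse $P(z)$ near $0$. From (D.1),
$$
a=P(z_0)(z(T)-z_0)+O(L^{\nu+1}).
$$
If $z(T)\to0$, then (D.2) implies
$$
E:=\sum_{t\ge0}\sum_{i=1}^mw_i(t)^\nu\le Q(-P(z_0)z_0)+CL^{\nu+1}. \tag{D.3}
$$
Since $P(0)$ is onto, the function $z\mapsto Q(-P(z)z)$ has a nonzero derivative at $0$. It is therefore negative at points $z_0$ arbitrarily close to $0$.

*The obstruction.* Suppose that $\lambda\gamma(r)\mathrm e^{-\mu t}$ is attainable, and start at rest from such a point $z_0$. Then $\|w(t)\|\le\eta\,\mathrm e^{-\mu t}$, where $\eta=h\lambda\gamma(\|z_0\|)$ tends to zero with $z_0$. In particular, $L$ is small and (D.3) applies. Since $\nu$ is even, we also have $\|w(t)\|^\nu\le CE$. Multiplying the two bounds gives
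$$
\|w(t)\|\le\big(CE\eta\,\mathrm e^{-\mu t}\big)^{1/(\nu+1)}.
$$
Summing over $t$ yields $L^{\nu+1}\le C\eta E$, where $C$ depends on $\mu$ but not on $z_0$. Now (D.3) gives $(1-C\eta)E<0$. This is impossible for small $z_0$.

*Genericity.* The vectors $\mathfrak t^G(0)$ with $|\mathfrak t|\le\rho+1$ are polynomials in the derivatives of $G$ at $0$ up to order $\rho$. Their linear dependence is thus an algebraic condition, and it suffices to give one example of independence.

For $n\ge n_0$, label $n_0$ of the coordinates by the colored trees. Let $g_i$ have the component $z_{\mathfrak t_1}\cdots z_{\mathfrak t_k}$ in the coordinate $[\mathfrak t_1,\dots,\mathfrak t_k]_i$, the empty product being $1$. Let all its other components vanish. As in (B.1), each $\mathfrak t^G(0)$ is a positive multiple of $e_{\mathfrak t}$, so these vectors are independent. ∎
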